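# Elimination Orders Which Nearly Minimize All Closures at Once

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Almond and Kong call an elimination order *optimal* when it minimizes all of its closures, and not merely the largest. Such an order would suit every application of a graph, but it need not exist. This paper determines how nearly it exists. Let $N_\sigma(k)$ be the number of closures of the order $\sigma$ which have more than $k$ variables. (1) For $0<\delta\le1$, every graph has a single order $\sigma$ such that $N_\sigma((\frac32+\delta)k)\le O(\delta^{-6})N_\tau(k)$ for all orders $\tau$ and all $k$. (2) The constant $\frac32$ cannot be lowered. With any smaller constant, the factor in the count must grow as a power of the number of variables, even for graphs of bounded degree and treewidth. (3) If each node of a binary Markov tree is measured by its largest message, the corresponding statement holds with $1+\delta$ in place of $\frac32+\delta$ and a factor $O(\delta^{-7})$ in the count. The proofs give a polynomial time procedure which merges any *given* list of orders, or of trees, into one that meets these bounds against the whole list. Unequal outcome spaces are allowed, provided that each variable is weighted, in both sizes and counts, by the logarithm of its number of outcomes.

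Key Words: *Elimination Order, Markov Tree, Triangulation, Branch Decomposition, Simultaneous Optimization.*

## 1. Introduction and Background

Pedigree analysis, non-serial dynamic programming, sparse Cholesky factorization and the propagation of belief functions can all be organized by an elimination order. Each step works on the *closure* of a variable, which consists of that variable and its current neighbors. The closures depend only on the graph and the order, but their price depends on the application. It is polynomial in the number of variables for Gaussian models, exponential for probability tables, and doubly exponential in the worst case for belief functions. Almond and Kong[1991, Section 2.3] therefore distinguish a *1-optimal* order, which minimizes the largest closure, from an *optimal* order, which minimizes them all. An optimal order could be chosen without knowing the application.

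Most later work fixes one objective. Finding a 1-optimal order is the NP-hard problem of treewidth (Arnborg *et al.*[1987]). Jensen and Jensen[1994] optimize the junction tree once the triangulation has been chosen. Different objectives are known to conflict: Luce and Ng[2014] show that fill-in, operation count and treewidth cannot in general be minimized together. On the positive side, Agrawal, Klein and Ravi[1993] approximate several costs at once within polylogarithmic factors for graphs of bounded degree. Dereniowski and Stański[2019] find an interval supergraph whose largest clique and number of edges are both within constant factors of their minima. For triangulations they show that the two minima can be incompatible.

This paper considers all closure sizes together. For each $k$, some order has the fewest closures larger than $k$, and we ask for one order which competes with all of these. Two kinds of slack are allowed, a factor $\alpha$ in the size and a constant factor $\beta$ in the count. We show that this is possible for every $\alpha>\frac32$ and impossible for every $\alpha<\frac32$. We also show that the loss of $\frac32$ comes from measuring cliques. For the intersections between cliques, which Almond and Kong make into nodes of their junction tree, every $\alpha>1$ is possible.

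Section 2 states the results. Section 3 builds the Markov tree, and Section 4 derives the upper and lower bounds for elimination orders. Section 5 gives consequences for particular costs.

## 2. Background

### 2.1 Closures and Optimal Orders

A *model* consists of a set $\mathcal V$ of variables, each with at least two outcomes, and a list $\triangle$ of non-empty subsets of $\mathcal V$. We call the members of $\triangle$ *potentials*. Two variables are neighbors if they share a potential. Adding singleton potentials does not change this graph, so we assume that there are at least three potentials and that every variable occurs in at least two. The *weight* of $S\subseteq\mathcal V$ is the logarithm of the size of its outcome space,

$$w(S)=\sum_{v\in S}\log_2|\Omega_v| .$$

For binary variables it is the number of elements of $S$.

Eliminating a variable joins its remaining neighbors to each other and removes it. Let $Cl_\sigma(v)$ consist of $v$ and its neighbors at the moment when the order $\sigma$ eliminates it, and put

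$$N_\sigma(k)=w\big(\{v: w(Cl_\sigma(v))>k\}\big).$$

For binary variables this is the number of closures with more than $k$ elements. Call $\sigma$ *$(\alpha,\beta)$-optimal* if

$$N_\sigma(\alpha k)\le\beta N_\tau(k)\qquad\text{for every order }\tau\text{ and every }k\ge0. \tag{2.1}$$

When the outcome spaces have equal sizes, a $(1,1)$-optimal order is one which minimizes the $j$th largest closure for every $j$.

A simple example shows the conflict between thresholds. Take a long sequence of vertices, each joined to the next $j$, and join the first $j$ and the last $j$ to a clique of $u$ further vertices. Peeling from one end gives many closures with $u+j+1$ variables. Peeling the middle first gives closures with only $2j+1$ variables, but it leaves a clique of $u+2j$.

Below, all constants in $O(\cdot)$ are absolute. "Polynomial time" means a number of arithmetic operations and comparisons which is polynomial in $w(\mathcal V)$, the length of the input and $1/\delta$.

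**Theorem 1.** *Let $0<\delta\le1$. From any list of elimination orders for a model, one can compute in polynomial time an order $\sigma$ such that*

$$N_\sigma\big((\tfrac32+\delta)k\big)\le O(\delta^{-6})\,N_\tau(k)$$

*for every listed $\tau$ and every $k\ge0$. In particular, every model has a $(\frac32+\delta,\,O(\delta^{-6}))$-optimal order.*

**Theorem 2.** *For every $\alpha<\frac32$ there are a constant $c>0$ and arbitrarily large graphs on binary variables, with degree and treewidth bounded in terms of $\alpha$, on which an $(\alpha,\beta)$-optimal order exists only if $\beta\ge c|\mathcal V|^{c}$.*

### 2.2 Markov Trees and Their Messages

For $A\subseteq\triangle$, let $V(A)$ be the set of variables occurring in $A$. Define the *separator*, the *interior* and the *width* of $A$ by

$$\partial A=V(A)\cap V(\triangle-A),\qquad A^\circ=V(A)-\partial A,\qquad \lambda(A)=w(\partial A).$$

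Our trees have one leaf for each potential. A link divides $\triangle$ into two sides $A$ and $\triangle-A$. Its separator is $\partial A$ and its width is $\lambda(A)$. The *bag* $W(x)$ of a node $x$ is the union of the separators at $x$. A variable lies in the bags of exactly those nodes which connect its potentials. Hence the bags form a Markov tree, and the separators are the domains of the messages.

The *branches* of an internal node are the sets of potentials in the components left by its removal. Its bag consists of the variables occurring in at least two branches. A tree is *binary* if all degrees are at most three. In a binary tree, a bag therefore weighs at most $\frac32$ times the largest width at its node.

Let $M_{\mathcal T}(k)$ be the weight of the union of the bags of all nodes which meet a link of width greater than $k$.

**Theorem 3.** *Let $0<\delta\le1$. From any list of binary trees for a model, one can compute in polynomial time a binary tree $\mathcal T$ such that*

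$$M_{\mathcal T}\big((1+\delta)k\big)\le O(\delta^{-7})\,M_{\mathcal R}(k)$$

*for every listed $\mathcal R$ and every $k\ge0$. In particular, some binary tree satisfies this against all binary trees.*

The function $\lambda$ is symmetric and submodular, as one checks for each variable separately. Thus $\lambda(C)+\lambda(Z)$ is at least $\lambda(C\cap Z)+\lambda(C\cup Z)$, and also at least $\lambda(C-Z)+\lambda(Z-C)$. Given $P\subseteq D\subseteq\triangle$, call $Z$ *narrowest between $P$ and $D$* if it minimizes $\lambda$ subject to $P\subseteq Z\subseteq D$. A minimum cut computation finds such a set. The two inequalities give

$$\lambda(C\cap Z)\le\lambda(C)\ \text{ if }C\subseteq D,\qquad \lambda(C-Z)\le\lambda(C)\ \text{ if }C\cap P=\emptyset. \tag{2.2}$$

### 2.3 The Excess of a Tree

During the construction, some internal nodes are designated as *hubs*. They are the unfinished parts of the tree, and they include every node of degree four or more. Binary trees have no hubs unless we say otherwise.

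Delete all links of width at most $t$. A remaining component which contains a link or a hub is a *$t$-block*. Write $W(\mathcal C)$ for the union of the bags of a subtree $\mathcal C$, and define the *excess*

$$\mu_t(\mathcal T)=\sum_{t\text{-blocks }\mathcal C}\big(w(W(\mathcal C))-t\big)^+ .$$

The following lemma relates the excess to $N$ and $M$. Proofs of Lemmas 1–6 are in Appendix I.

**Lemma 1.**

*(a) If disjoint subtrees $\mathcal C_1,\dots,\mathcal C_r$ contain every hub and every link of width greater than $t$, then $\mu_t(\mathcal T)\le\sum_i(w(W(\mathcal C_i))-t)^+$.*

*(b) For a binary tree and $\epsilon>0$, we have $\mu_t(\mathcal T)\le M_{\mathcal T}(t)$ and $M_{\mathcal T}((1+\epsilon)t)\le(1+1/\epsilon)\mu_t(\mathcal T)$.*

*(c) An order $\tau$ yields a binary tree $\mathcal R$, each of whose bags lies in a closure, with $\mu_t(\mathcal R)\le N_\tau(t)$ for all $t$.*

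*(d) A binary tree $\mathcal T$ yields an order $\sigma$, each of whose closures lies in a bag, with $N_\sigma(\frac32t)\le3\mu_t(\mathcal T)$ for all $t$.*

To *resolve* a hub is to replace it by an arbitrary binary subtree without hubs. To *tidy* a tree is to delete repeatedly any leaves which carry no potential, and to suppress nodes of degree two. By (a), neither operation increases any excess.

### 2.4 Remarks

Binary trees as defined here are the branch decompositions of Robertson and Seymour[1991], and are close to the binary join trees of Shenoy[1997]. The bound of $\frac32$ between a bag and its links is from Robertson and Seymour. So is the idea, used in Lemma 6, of turning overlapping covers into partitions.

The replacement step of Section 3.2 adapts the uncrossing arguments of Thomas[1990], Bellenbaum and Diestel[2002], and Geelen, Gerards and Whittle[2002]. It is closest to the local improvement of a largest bag in Korhonen and Lokshtanov[2023]. The marking of Section 3.3 resembles the construction of protrusion decompositions (Bodlaender *et al.*[2016]). The halving rule of Section 3.5 is familiar from incremental approximation (Lin *et al.*[2010]). The additional requirement here is that improving the large nodes must draw few new variables into them, since those variables count against every lower threshold.

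## 3. Building a Markov Tree

Fix $\epsilon=\delta/6$, so that $\epsilon\le\frac16$. We begin with a star and pass through the thresholds from small to large. At each threshold, a tree which is good for that threshold tells us how to break up the current hubs.

### 3.1 Scaffolds

A tree with hubs is a *$K$-scaffold* if it has the following properties.

(I) Every link at a hub either has width at most $K$ or ends at a leaf.

(II) Every link not at a hub has width at most $(1+2\epsilon)K$.

It is *strict* if the bound in (II) is $K$. Its *mass* is the sum of the weights of the bags of its hubs. The star, with its center as hub, is a $K$-scaffold for every $K$ and has mass $w(\mathcal V)$.

Given a binary tree $\mathcal R$ and a threshold $k$, put $K=(1+\epsilon)k$. In each $k$-block whose bag weighs more than $K$, contract the internal nodes to one hub. This gives a strict $K$-scaffold of mass at most

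$$(1+1/\epsilon)\,\mu_k(\mathcal R). \tag{3.1}$$

For fixed $K$, progress will be measured by

$$\Psi(\mathcal T)=\sum_{\text{hubs }x}\psi\big(w(W(x))\big),\qquad \psi(n)=(n-K)^++(n-5K)^+ .$$

Note that $\Psi$ is at most twice the mass.

### 3.2 Replacing a Hub

Let $x$ be a hub of a tidy $K$-scaffold $\mathcal T$. A *guide* for $x$ is a tree $\mathcal H$, possibly with hubs, whose leaves carry disjoint sets of potentials called *parts*. The parts cover $\triangle$, may be empty, and must each lie within one branch of $x$. Separators and bags of a guide are defined as before. The set $X$ of variables occurring in at least two parts contains $W(x)$. The *cost* of the guide is

$$c(\mathcal H)=w(X)-w(W(x)).$$

We replace $x$ by $\mathcal H$ in three steps.

1) Visit the parts once each. If the current part $P$ lies in the branch $D$, enlarge it to a set $Z$ which is narrowest between $P$ and $D$. Remove the potentials of $Z$ from the other parts.

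2) At each part $P$, attach a copy of the subtree of $\mathcal T$ belonging to its branch, keeping only the potentials of $P$. Copies of hubs are hubs.

3) Tidy the result, and call it $\mathcal T'$.

**Lemma 2.** *Suppose that the links between internal nodes of $\mathcal H$ obey (I) and (II). Suppose also that each part is attached to a hub of $\mathcal H$, unless its branch has width at most $(1+2\epsilon)K$. Then $\mathcal T'$ is a $K$-scaffold. No separator or bag is heavier than its original in $\mathcal H$ or $\mathcal T$, and after Step 1 no part is wider than its branch. Moreover, for every $t\ge0$,*

$$\mu_t(\mathcal T')\le\mu_t(\mathcal T)+c(\mathcal H),\qquad \Psi(\mathcal T')\le\Psi(\mathcal T)-g(\mathcal H),$$

*where $g(\mathcal H)=\psi(w(W(x)))-\Psi(\mathcal H)$.*

We call $g(\mathcal H)$ the *gain*. The task is to find guides whose cost is at most a fixed multiple of their gain.

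### 3.3 Sweeping, Marking and Thinning

Put $h=\epsilon K$. For a set $Q$ of variables, let

$$\pi(A)=w(Q\cap V(A))+w(Q\cap A^\circ).$$

This increases with $A$. A pair $A\subseteq A'$ is *quiet for $Q$* if either $\pi(A')-\pi(A)\le h$, or $A=\emptyset$ and $w(Q\cap A'^\circ)\le h$. The next lemma passes from $A$ to $A'$ one member of a partition at a time, with little extra width.

**Lemma 3 (Sweeping).** *Let $Y_1,\dots,Y_r$ partition $\triangle$, and let $Q$ be the set of variables occurring in at least two of them. Let $A\subseteq A'$ be quiet for $Q$. After a suitable renumbering, the sets*

$$B_j=A\cup\big(A'\cap(Y_1\cup\dots\cup Y_j)\big),\qquad 0\le j\le r,$$

*satisfy*

$$w\big(\partial B_j\cup(Q\cap V(A'-A))\big)\le\max\{\lambda(A),\lambda(A')\}+h .$$

In a rooted tree, write $A_y$ for the set of potentials below the node $y$. Apart from a few nodes, every tree with narrow links is quiet.

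**Lemma 4 (Marking).** *Root a tree or a guide at an internal node. Suppose that links between internal nodes have width at most $2K$, and that $Q\cap A_y^\circ=\emptyset$ for every leaf $y$. One can mark at most $5w(Q)/(\epsilon^2K)$ internal nodes so that the following hold.*

*(a) For every unmarked $y$ there is a quiet pair $D\subseteq A_y$, where $D$ is empty or $D=A_z$ for an internal child $z$ of $y$.*

*(b) Every component of unmarked nodes, with top node $u$, has at most one marked node $z$ directly below it, and $A_z\subseteq A_u$ is quiet. Here $A_z=\emptyset$ if there is no such node.*

Replacing each unmarked component of a guide by a sweep makes the guide cheap.

**Lemma 5 (Thinning).** *Suppose that $x$ has a binary guide without hubs, all of whose links have width at most $L\le K+h$. Then $x$ has a binary guide without hubs whose cost is at most $10\epsilon^{-2}w(W(x))$ and whose links between internal nodes have width at most $L+h$.*

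### 3.4 Three Moves

Let $\mathcal T$ be a tidy $K$-scaffold, and let $\mathcal R$ be a strict $K$-scaffold of mass $q$. Call the bags of the hubs of $\mathcal R$ the *reference bags*. Root $\mathcal T$ at an internal node. For each reference bag $Q$, mark nodes of $\mathcal T$ by Lemma 4, and define

$$e(y)=\big(w(Q\cap A_y^\circ)-K\big)^+,\qquad s(y,Q)=e(y)-\sum_{z\text{ child of }y}e(z).$$

The interiors belonging to the children of $y$ are disjoint subsets of $A_y^\circ$, so $s(y,Q)\ge0$. The sum over $y$ telescopes, and therefore

$$\sum_Q\sum_y s(y,Q)\le q. \tag{3.2}$$

Let $x$ be a hub of $\mathcal T$, with $W=W(x)$ and $n=w(W)$. There are three situations in which we replace it.

**Move A.** Some link of $\mathcal R$ of width at most $K$ has $w(W\cap A^\circ)\ge10K$ for each of its two sides $A$.

**Move B.** Move A does not apply, $n>100K$, and $s(x,Q)\le n/40$ for every reference bag $Q$.

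**Move C.** We have $n>(1+\epsilon)K$, and $x$ is unmarked for every reference bag.

Move A cuts the hub in two. Move B breaks it into a small center and hubs of weight $O(K)$. Move C removes it altogether.

**Lemma 6.** *For each applicable move one can find, in polynomial time, a guide which meets the hypotheses of Lemma 2 and has $g(\mathcal H)\ge\epsilon K$ and $c(\mathcal H)\le12\epsilon^{-3}g(\mathcal H)$.*

Apply moves until none is possible, keeping $\mathcal R$ fixed and recomputing the marks and the numbers $s(y,Q)$ each time. Then resolve every hub of weight at most $(1+\epsilon)K$. We call this procedure a *pass*.

**Lemma 7.** *If $\mathcal T$ has mass $m$, a pass makes at most $2m/(\epsilon K)$ moves and increases each excess $\mu_t$ by at most $24\epsilon^{-3}m$. It ends with a $K$-scaffold of mass at most $502\epsilon^{-2}q$.*

*Proof.* The total gain is at most the initial value of $\Psi$, which is at most $2m$. Lemmas 2 and 6 now give the first two claims. Resolving a hub of weight at most $(1+\epsilon)K$ respects (II).

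A remaining hub of weight $n>100K$ has $n<40s(x,Q)$ for some $Q$. By (3.2), these hubs have total weight at most $40q$. Every other remaining hub is marked. There are at most $5q/(\epsilon^2K)$ of them, and each weighs at most $100K$. Finally, $40+500\epsilon^{-2}\le502\epsilon^{-2}$. $\vdash$

### 3.5 Passing Through the Thresholds

Suppose we are given binary trees $\mathcal R_1,\dots,\mathcal R_p$ and a finite set of thresholds $k\ge1$, the largest being $w(\mathcal V)$. Put $m(k)=\min_i\mu_k(\mathcal R_i)$. Start with the star, and take the thresholds in increasing order. At threshold $k$, regard the current tree as a $K$-scaffold for $K=(1+\epsilon)k$.

1) If its mass is at most $1200\epsilon^{-3}m(k)$, do nothing.

2) Otherwise make a pass, using the strict scaffold obtained in (3.1) from a tree which attains $m(k)$.

By Lemma 7 a pass leaves mass at most $600\epsilon^{-3}m(k)$, so it at least halves the mass. At the last threshold the mass is zero, and we resolve any hubs which remain. The procedure runs in polynomial time, since the mass between passes is at most $w(\mathcal V)$ and tidy trees have $O(|\triangle|)$ nodes.

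**Lemma 8.** *The resulting binary tree satisfies $\mu_{(1+4\epsilon)k}(\mathcal T)\le\beta_0\,m(k)$ at every threshold $k$, where $\beta_0=60000\,\epsilon^{-6}$.*

*Proof.* Let $m\le1200\epsilon^{-3}m(k)$ be the mass just after threshold $k$, and let $t=(1+4\epsilon)k\ge(1+2\epsilon)K$. At that moment every $t$-block consists of one hub and some adjacent leaves, so $\mu_t\le m$. The masses at the start of all later passes sum to at most $2m$. By Lemma 7, the final excess is at most $(1+48\epsilon^{-3})m$. $\vdash$

*Proof of Theorem 3.* Use as thresholds $w(\mathcal V)$ and all positive widths in the listed trees. By Lemmas 1(b) and 8, at each threshold

$$M_{\mathcal T}\big((1+\epsilon)(1+4\epsilon)k\big)\le(1+1/\epsilon)\beta_0M_{\mathcal R}(k),$$

and $(1+\epsilon)(1+4\epsilon)\le1+\delta$. From one threshold up to the next, $M_{\mathcal R}$ is constant and the left side does not increase. Below the first threshold $M_{\mathcal R}(k)=w(\mathcal V)$, and there is nothing to prove. $\vdash$

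## 4. Elimination Orders

### 4.1 The Upper Bound

*Proof of Theorem 1.* Convert the listed orders to trees by Lemma 1(c). Apply Section 3.5, using as thresholds $w(\mathcal V)$ and the weights of all their closures. Convert the result to an order $\sigma$ by Lemma 1(d). At each threshold,

$$N_\sigma\big(\tfrac32(1+4\epsilon)k\big)\le3\mu_{(1+4\epsilon)k}(\mathcal T)\le3\beta_0N_\tau(k),$$

and $\frac32(1+4\epsilon)=\frac32+\delta$. Other values of $k$ are treated as in Theorem 3. $\vdash$

### 4.2 Graphs on Which No Order Does Better

The lower bound nests the example of Section 2.1 inside itself.

*Proof of Theorem 2.* We may assume $\alpha\ge1$. Choose an integer $a$ with $3a-1>\alpha(2a+1)$. Then

$$2a+j-1>\alpha(2j+1)\qquad\text{for }1\le j\le a. \tag{4.1}$$

Fix $\ell\ge2$. We define *$j$-cells* and *$j$-strips*, each having a clique of $j$ left terminals and a clique of $j$ right terminals.

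- A 1-cell is one vertex, which is both its left and its right terminal.
- A $j$-strip is a sequence of $\ell$ disjoint $j$-cells. A perfect matching joins the right terminals of each cell to the left terminals of the next. The strip takes its left terminals from the first cell and its right terminals from the last.
- A $(j+1)$-cell is a $j$-strip together with one new vertex. This vertex is joined to all terminals of the strip and is added to both sets of terminals.

Let $\mathcal G$ be an $a$-strip together with a clique $U$ of $a$ new vertices, joined to all terminals of that strip. It contains $\ell^{a-j}$ disjoint $j$-strips and $\ell^{a-j+1}$ disjoint $j$-cells. It has at most $a+2\ell^a$ vertices and degree at most $3a$. All cells are connected. By induction, the $a$-strip has $a$ disjoint paths from its left to its right terminals, and exactly $j$ of them run through any given $j$-cell. Call these paths the *lanes*.

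*Good orders for single thresholds.* A $j$-strip has a Markov tree which is a path, has bags of at most $j+1$ vertices, and runs from the left terminals to the right terminals. Indeed, a matching is crossed by exchanging one vertex at a time, and the new vertex of a cell is added to every bag of its strip. Adding $U$ to every bag for the $a$-strip gives an order with $N(2a+1)=0$.

Alternatively, add the left terminals of a $j$-strip to all of its bags. This shows that its non-terminal vertices can be eliminated first, with closures of at most $2j+1$ vertices. Do so in every $j$-strip. At most $(2j+2)\ell^{a-j}+a$ vertices remain, so some order has

$$N(2j+1)\le5a\,\ell^{a-j}. \tag{4.2}$$

*One order for all thresholds.* Suppose $\sigma$ is $(\alpha,\beta)$-optimal. All its closures have at most $\alpha(2a+1)<3a$ vertices. Call a $j$-cell *exposed* if it meets a closure with more than $\alpha(2j+1)$ vertices. By (4.2), these closures contain at most $15a^2\beta\ell^{a-j}$ vertices altogether. Hence, for each $j$, the fraction of $j$-cells which are exposed is at most

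$$\gamma=15a^2\beta/\ell .$$

Arrange the closures of $\sigma$ in a Markov tree, as in the proof of Lemma 1(c). One closure contains the clique formed by $U$ and the left terminals of the $a$-strip. Another contains $U$ and the right terminals. Let $\Pi$ be the path between these two closures. The closures meeting a connected set of vertices form a subtree. Therefore every closure on $\Pi$ contains $U$ and meets every lane, and so has at least $2a$ vertices.

Call a cell *touched* if it meets a closure on $\Pi$. The closures meeting an untouched $j$-cell lie in one component of the tree with $\Pi$ removed. Let $C$ be the closure on $\Pi$ to which this component is attached. Consider one of the $j$ lanes through the cell. Its portion before the cell meets $\Pi$ and contains a neighbor of the cell, so it meets $C$. The same is true of its portion after the cell. Thus $j$ lanes meet $C$ twice, and

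$$|C|\ge2a+j. \tag{4.3}$$

Let $f_j$ be the fraction of $j$-cells which are touched. No closure has $3a$ vertices, so (4.3) gives $f_a=1$.

Suppose a touched $j$-cell contains an untouched $(j-1)$-cell. Being connected, it meets the closure $C$ belonging to the smaller cell. By (4.3) and (4.1), it is exposed. It follows that $f_{j-1}\ge f_j-\gamma$. Finally, every touched 1-cell is exposed by (4.1), so $f_1\le\gamma$. Together these give $1\le a\gamma$, that is,

$$\beta\ge\ell/(15a^3).$$

Since $a$ is fixed and $|\mathcal V|\le a+2\ell^a$, the theorem follows. $\vdash$

### 4.3 Orders Which Are Also Nearly 1-Optimal

Often the largest closure matters most. It can be kept almost minimal, at the price of a larger constant at the other thresholds.

**Theorem 4.** *Let $0<\delta\le1$, and let $\omega$ be the weight of the largest closure of a 1-optimal order. There is a $(12/\delta,\,O(\delta^{-6}))$-optimal order all of whose closures weigh at most $(1+\delta)\omega$.*

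*Proof.* Run the construction of Theorem 1 on the list of all orders, but only through the thresholds $k\le\epsilon\omega$. The result is a $K_0$-scaffold with $K_0=(1+\epsilon)\epsilon\omega$. Its bags, other than those of hubs, weigh at most $\omega$.

Now take $K=\omega$. By Lemma 1(c) there is a binary tree whose bags and separators weigh at most $\omega$. It is a guide for any hub. While some hub weighs more than $(1+\epsilon)\omega$, thin this guide by Lemma 5 and replace the hub. All branches have width at most $\omega$, so Lemma 2 applies, and cost and gain are bounded as in Move C. Then resolve the remaining hubs. This acts as one final pass, so the proof of Lemma 8 remains valid for $k\le\epsilon\omega$.

These guides have no hubs. Hence every branch of a hub continues to have width at most $K_0$ or to be a single potential. A node of a thinned guide is either an original node, of weight at most $\omega$, or a node of a sweep with one part attached. In the second case its bag lies in the union of the separators of that part and of one sweep link. If the branch of the part has width at most $K_0$, the bag weighs at most $\omega+h+K_0$ after replacement. If the branch is a single potential, its variables lie in the bag of the replaced hub, and Lemma 3 gives the bound $\omega+h$. Later replacements do not increase the weights of bags.

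Thus all final bags weigh at most $(1+3\epsilon)\omega$. The order $\sigma$ given by Lemma 1(d) satisfies the bound of Theorem 1 for $k\le\epsilon\omega$. For $k>\epsilon\omega$ it has $N_\sigma(2k/\epsilon)=0$. $\vdash$

## 5. Extensions and Applications

An $(\alpha,\beta)$-optimal order can be fixed before the cost of a closure is known. Let $f$ be any non-negative, non-decreasing function. Integrating (2.1) over the level sets of $f$ gives, for every order $\tau$,

$$\sum_v w(\{v\})\,f\big(w(Cl_\sigma(v))/\alpha\big)\le\beta\sum_v w(\{v\})\,f\big(w(Cl_\tau(v))\big).$$

Suppose next that the outcome spaces have equal sizes, and let $b=\lceil\beta\rceil$. The $(b(j-1)+1)$th largest closure of $\sigma$ is at most $\alpha$ times the $j$th largest closure of $\tau$. The sorted closure sizes of $\sigma$ therefore split into $b$ interleaved sequences, each dominated by $\alpha$ times those of $\tau$. Hence **every graph has one order which minimizes every symmetric norm of the closure sizes within an absolute constant factor.** Here a symmetric norm is one which is invariant under permutations and sign changes.

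In particular, one order is within constant factors of the best for the largest clique, the number of non-zeros in the Cholesky factor and the operation count. By Theorem 4 the factor for the largest clique can be $1+\delta$, with the other two polynomial in $1/\delta$. This is the counterpart for triangulations of the theorem of Dereniowski and Stański[2019] on interval supergraphs.

The merging procedure applies to orders from any source, such as the one step look ahead heuristics reviewed by Almond and Kong. It does not find the best order for a given threshold, which is NP-hard. For probability tables, $\alpha$ acts on the logarithm of the table size, so the guarantee is a power of that size. The constants in $\beta$ are large and have not been optimized. We also leave open whether a constant $\beta$ suffices at exactly $\alpha=\frac32$.

## Appendix I. Proofs of Technical Lemmas

**Lemma 1: Excess.**

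(a) Root the tree. Take a non-empty collection of $t$-blocks whose bags weigh more than $t$, and list them by increasing depth of their top nodes. The bag of each meets the earlier bags only within the separator above it, which weighs at most $t$. Hence

$$w\Big(\bigcup_{\mathcal C} W(\mathcal C)\Big)\ge t+\sum_{\mathcal C}\big(w(W(\mathcal C))-t\big). \tag{A.1}$$

Every $t$-block lies in one of the given subtrees. Apply (A.1) within each of them.

(b) The first inequality follows from (A.1). For the second, a node meeting a link wider than $(1+\epsilon)t$ lies in a $t$-block whose bag has weight $n>(1+\epsilon)t$. For such a block, $n\le(1+1/\epsilon)(n-t)$.

(c) Make a node for each closure $Cl_\tau(v)$. Its parent is the node of the first eliminated variable of $Cl_\tau(v)-\{v\}$, whose closure contains that whole set. Join the roots of different components arbitrarily. This is the usual Markov tree of closures. Attach each potential as a leaf to the node of its first eliminated variable, expand each node into a binary subtree, and tidy. The bags arising from $v$ lie in $Cl_\tau(v)$.

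Given $t$, consider the variables whose closures weigh more than $t$. Group $v$ with its parent whenever $w(Cl_\tau(v)-\{v\})>t$. Each group, with its attached leaves, gives a subtree, and these subtrees contain all links wider than $t$. The bag of such a subtree lies in the union of the group and $Cl_\tau(u)-\{u\}$, where $u$ is the top of the group. The latter set weighs at most $t$. Now apply (a).

(d) Root $\mathcal T$ at an internal node, and let $x_v$ be the highest node whose bag contains $v$. Eliminate the variables by decreasing depth of $x_v$. A variable which shares a bag with $v$ and is eliminated later lies in $W(x_v)$. By induction, every filled-in edge lies in a bag, and $Cl_\sigma(v)\subseteq W(x_v)$.

If this closure weighs more than $\frac32t$, then $x_v$ meets a link wider than $t$. So $v$ belongs to the bag of a $t$-block, of weight $n>\frac32t$. For such a block, $n\le3(n-t)$. $\vdash$

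**Lemma 2: Replacement.**

We first record how bags behave under restriction. In a rooted tree, let $\mathcal C$ be a subtree with top node $u$, and put $O=W(\mathcal C)-\partial A_u$. If every set $A_y$ is replaced by $A_y\cap F$, then the new bag of $\mathcal C$ is contained in

$$\partial(A_u\cap F)\cup(O\cap F^\circ). \tag{A.2}$$

To see this, let $v\in\partial(A_y\cap F)$, where the link above $y$ meets $\mathcal C$, and suppose $v\notin\partial(A_u\cap F)$. All potentials containing $v$ then lie in $A_u\cap F$. Hence $v\in F^\circ$, $v\notin\partial A_u$ and $v\in\partial A_y$.

*Step 1.* Suppose $P$ is enlarged to $Z$. Root the guide at the leaf $P$. The set below each link is disjoint from $P$ and loses its members in $Z$. By (2.2) no width increases. By (A.2), with $F=\triangle-Z$, no bag gains weight. The new set $X$ lies in $\partial Z\cup(X-\partial P)$, so the cost does not increase either.

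Call a part *closed* if it is narrowest between itself and its branch. The part $Z$ is closed. Any part $P'$ of the same branch $D$ which was already closed stays closed. Indeed, if $P'-Z\subseteq Y\subseteq D$, two uses of (2.2) give

$$\lambda(Y)\ge\lambda(Y\cap P')\ge\lambda\big((Y\cap P')-Z\big)=\lambda(P'-Z).$$

So after Step 1 all parts are closed. In particular, none is wider than its branch.

*Step 2.* Root $\mathcal T$ at $x$. Since each part $P$ is closed, (2.2) gives $\lambda(A_y\cap P)\le\lambda(A_y)$ throughout its branch. By (A.2), no copied bag gains weight.

Let $\mathcal C$ be a subtree avoiding $x$ whose top link has width $b\le t$. Let $\mathcal C_P$ denote its copies. The interiors $P^\circ$ are disjoint, so (A.2) gives

$$\sum_P\big(w(W(\mathcal C_P))-t\big)^+\le\sum_P\big(b+w(O\cap P^\circ)-t\big)^+\le\big(w(W(\mathcal C))-t\big)^+. \tag{A.3}$$

Apply this to each hub other than $x$, with $t=K$ and with $t=5K$. This proves the bound on $\Psi$.

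For the excess, let $\mathcal C_0$ be the $t$-block containing $x$. Form one subtree from the internal nodes of the guide and all copies of nodes of $\mathcal C_0$. Its bag lies in $X\cup W(\mathcal C_0)$, which weighs at most $w(W(\mathcal C_0))+c(\mathcal H)$. This subtree and the copies of the other $t$-blocks contain every hub and every link wider than $t$. Lemma 1(a) and (A.3) give the bound on $\mu_t$.

It remains to check (I) and (II) at a link joining the guide to a copy. If its branch has width at most $K$, so does the link. Otherwise the branch is a single potential, the link ends at a leaf, and the hypothesis on parts applies. Finally, tidying only removes empty separators and merges links with equal separators, and it preserves all the bounds. $\vdash$

**Lemma 3: Sweeping.**

A variable outside $Q$ lies in the interior of a single $Y_i$. For $j<i$, it belongs to $\partial B_j$ exactly when it belongs to $\partial A$. For $j\ge i$, it belongs to $\partial B_j$ exactly when it belongs to $\partial A'$.

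If $A=\emptyset$ and $w(Q\cap A'^\circ)\le h$, the set to be bounded therefore lies in $\partial A'\cup(Q\cap A'^\circ)$, and we are done.

Otherwise $\pi(A')-\pi(A)\le h$. Relative to a set of potentials, a variable is absent, in the separator, or in the interior. The variables of $Q$ whose status differs for $A$ and $A'$ weigh at most $h$. Any other variable of $Q$ contributes only if it lies in $\partial A\cap\partial A'$. Let $b$ be the weight of $Q\cap\partial A\cap\partial A'$, and put

$$p_i=w(\partial A\cap Y_i^\circ),\qquad p_i'=w(\partial A'\cap Y_i^\circ).$$

The set to be bounded weighs at most

$$h+b+\sum_{i\le j}p_i'+\sum_{i>j}p_i .$$

Number first those $Y_i$ with $p_i'\le p_i$. The expression is then largest at $j=0$ or at $j=r$, where it is at most $h+\lambda(A)$ or $h+\lambda(A')$ respectively. $\vdash$

**Lemma 4: Marking.**

Call $y$ *active* if $w(Q\cap A_y^\circ)>h$. Active nodes are internal, and the parent of an active node is active. Mark every active node whose number of active children is not one. Also mark an active node $y$ with a single active child $z$ if

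$$\lfloor\pi(A_y)/h\rfloor>\lfloor\pi(A_z)/h\rfloor .$$

For an inactive $y$, the pair $\emptyset\subseteq A_y$ is quiet. Along a path of unmarked active nodes, and at the marked node below it, $\lfloor\pi/h\rfloor$ is constant. These two facts give (a) and (b).

The active nodes without active children have disjoint interiors, so there are at most $w(Q)/h$ of them. Hence there are at most $2w(Q)/h$ marks of the first kind. The other active nodes form at most $2w(Q)/h$ paths. For such a path, with top $u$ and with the active node $z$ directly below it,

$$\pi(A_u)-\pi(A_z)\le2w\big(Q\cap(A_u^\circ-A_z^\circ)\big)+2K .$$

The path carries at most $1+(\pi(A_u)-\pi(A_z))/h$ marks. The sets $A_u^\circ-A_z^\circ$ of different paths are disjoint. So the total number of marks is at most

$$(6+4/\epsilon)\,w(Q)/h\le5w(Q)/(\epsilon^2K).\qquad\vdash$$

**Lemma 5: Thinning.**

Apply Lemma 4 to the guide, with $Q=W(x)$. This is allowed because each part lies in one branch of $x$, so that its interior avoids $W(x)$.

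For each unmarked component, apply Lemma 3 to its quiet pair $A_z\subseteq A_u$ and to the partition of $\triangle$ into the branches $D_1,\dots,D_r$ of $x$. Replace the component by a path whose $j$th node from the bottom has the part $(A_u-A_z)\cap D_j$ attached. The set below this node is $B_j$, of width at most $L+h$.

A variable occurring in two of the new parts either occurs in two branches of $x$, or lies in the bag of a marked node. Each such bag weighs at most $\frac32(K+h)\le2K$. The cost is therefore at most $2K\cdot5w(W(x))/(\epsilon^2K)$. $\vdash$

**Lemma 6: The three moves.**

*Move A.* Let $A_1,A_2$ be the sides of the link. Take two adjacent hubs, and attach to the $i$th the parts $A_i\cap D$, where $D$ ranges over the branches of $x$. Its bag lies in $\partial A_i\cup(W\cap A_i^\circ)$. Put $n_i=w(W\cap A_i^\circ)\ge10K$. Then

$$\Psi(\mathcal H)\le\psi(K+n_1)+\psi(K+n_2)\le2n-8K,\qquad\psi(n)=2n-6K .$$

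The gain is at least $2K$. Since $X\subseteq W\cup\partial A_1$, the cost is at most $K$.

*Move B.* Direct every link of $\mathcal R$ away from a side $A$ with $w(W\cap A^\circ)<10K$, and direct leaf links away from the leaf. This is possible because Move A does not apply and single potentials have empty interior. Some internal node has all its links directed toward it. If that node were not a hub, we would have $n\le30K+\frac32K$. So it is a hub. Let $Q$ be its bag and $\mathcal Y$ its partition of $\triangle$ into branches.

We shrink this bag by changing the partition. At any stage, let $Q'$ be the set of variables occurring in two members of $\mathcal Y$. Given a branch $D$ of $x$, proceed as follows. Temporarily add a potential $*$ on the variables $Q'$, and choose $Z\cup\{*\}$ narrowest between $\{*\}$ and $D\cup\{*\}$. Remove $Z$ from all members of $\mathcal Y$, and add $Z$ as a new member.

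Adding $*$ does not change the width of a subset of an old member. So by (2.2), no old member becomes wider. The new $Q'$ is exactly the separator of $Z\cup\{*\}$. By comparison with $D\cup\{*\}$, its weight is at most

$$\lambda(D)+w(Q'-V(D)).$$

Outside $V(D)$, the set $Q'$ is unchanged.

Do this first for the branch $\triangle-A_x$, if $x$ is not the root. In either case we then have $w(Q')\le K+w(Q\cap A_x^\circ)\le2K+e(x)$. Next do it for the branch $A_z$ of each child $z$ with $e(z)>0$. Such a child is internal, so $\lambda(A_z)\le K$. The current $Q'$ still contains $Q\cap A_z^\circ$, so its weight falls by at least $e(z)$. In the end

$$w(Q')\le2K+s(x,Q)\le n/20 .$$

The guide has a central hub whose branches are the members of $\mathcal Y$. A member lying in one branch of $x$ is attached directly as a part. Every other member $Y$ has width at most $K$ and has $n_Y=w(W\cap Y^\circ)<10K$. It receives its own hub, carrying the parts $Y\cap D$. The bag of this hub weighs at most $K+n_Y$, and

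$$\psi(K+n_Y)=n_Y+(n_Y-4K)^+\le1.6\,n_Y .$$

Hence $\Psi(\mathcal H)\le1.6n+2w(Q')\le1.7n$, and the gain is at least $0.3n-6K\ge0.24n$. Since $X\subseteq W\cup Q'$, the cost is at most $n/20$.

*Move C.* Put $L=K+h$. For each hub of $\mathcal R$, with bag $Q$, Lemma 4(a) gives a quiet pair $D\subseteq A_x$. Here $D$ is empty or is the branch of an internal child of $x$, so both sets have width at most $K$. Lemma 3, applied to the branches of that hub of $\mathcal R$, gives a sweep from $D$ to $A_x$ with all widths at most $L$.

Every branch of $x$ has width at most $L$. Indeed, a branch wider than $K$ is a single potential, and in $\mathcal R$ it must be attached to a hub. For that hub its variables lie in $Q\cap V(A_x-D)$, which weighs at most $L$ by Lemma 3.

Call a set of potentials *coverable* if some superset of it is partitioned by the leaves of a rooted tree with the following properties: each node has at most two children, each leaf set lies in a branch of $x$, and the set below every node has width at most $L$. Every subset of a branch is coverable. We claim that

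$$A\subseteq A_1\cup A_2,\quad A_1,A_2\text{ coverable},\quad\lambda(A)\le L\quad\Longrightarrow\quad A\text{ coverable}. \tag{A.4}$$

We may take $A_1,A_2$ to be the sets at the roots of their trees. Let $Z$ be narrowest between $A$ and $A_1\cup A_2$, and intersect all sets in both trees with $Z$. Next let $Z'$ be narrowest between $Z-A_2$ and $Z\cap A_1$. Intersect the sets of the first tree with $Z'$, and remove $Z'$ from those of the second. By (2.2) no width has increased. The two roots now carry $Z'$ and $Z-Z'$, and $\lambda(Z)\le\lambda(A)$. Joining them under a new root proves (A.4).

Root $\mathcal R$ at an internal node. We show, from the leaves upward, that the set below each of its nodes is coverable. This is clear for leaves. At a node which is not a hub, use (A.4) once, or twice at the root.

At a hub, let $Y_1,\dots,Y_r$ be its branches in the order of the sweep $B_0,\dots,B_r$. Let $Y_p$ be the branch toward the root, adding an empty branch for this purpose if the hub is the root. All the other $Y_j$ are coverable by induction. The sets $B_0=D$ and $\triangle-B_r=\triangle-A_x$ are coverable, since each is empty or a branch of $x$. We have

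$$B_j\subseteq B_{j-1}\cup Y_j,\qquad\triangle-B_{j-1}\subseteq(\triangle-B_j)\cup Y_j .$$

Working inward from both ends with (A.4) shows that $B_{p-1}$ and $\triangle-B_p$ are coverable. Their union contains $\triangle-Y_p$, which has width at most $K$. One more use of (A.4) completes the induction.

Thus $\triangle$ is coverable, which gives a binary guide without hubs and with all widths at most $L$. Each tree built along the way is used once, so the construction takes polynomial time. Thin the guide by Lemma 5. Its links between internal nodes then have width at most $(1+2\epsilon)K$, and its cost is at most $10\epsilon^{-2}n$. Its gain is $\psi(n)\ge n-K$, which exceeds both $\epsilon K$ and $\epsilon n/(1+\epsilon)$. Since $\epsilon\le\frac16$, the cost is at most $12\epsilon^{-3}$ times the gain. $\vdash$
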